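# The critical extrapolation weight of the proximal alternating iterative hard thresholding method for small proximal parameters

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hard thresholding; Alternating minimization; Extrapolation; Tight frame; Periodic orbit

## Abstract

The proximal alternating iterative hard thresholding method solves a frame based $l_0$ model for image restoration. In practice it is run with extrapolation and a small proximal term. This paper asks how much extrapolation such a term can support. Let the extrapolation weight $\beta\in[0,1)$ and the proximal parameter be constant, and let $\delta$ be the ratio of the proximal parameter to the coupling parameter. It is proved that the critical weight for convergence on all instances, in all dimensions, is
$$\tfrac12+2^{-1/4}\sqrt\delta+o(\sqrt\delta)\qquad(\delta\to0^+).$$
Below this weight every sequence converges R-linearly to a local minimizer, with no restart or support test. For each $K>2^{-1/4}$, all small $\delta$ and every $\beta>\frac12+K\sqrt\delta$, an instance is constructed on which the method, started from zero, falls into a nonconstant periodic orbit.

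## 1. Introduction

A common way to restore an image from a degraded observation $\mathbf b$ is to ask that its frame coefficients be close to a sparse vector. This leads to the model
$$\min_{\mathbf x,\mathbf y}\ \Psi_0(\mathbf x,\mathbf y):=\frac12\|\mathcal A\mathbf x-\mathbf b\|^2+\lambda\|\mathbf y\|_0+\frac\eta2\|\mathcal D^\top\mathbf x-\mathbf y\|^2. \tag{1.1}$$
Here $\mathcal A$ is the degradation matrix, $\mathcal D$ is a tight frame ($\mathcal D\mathcal D^\top=\mathcal I$), $\lambda,\eta>0$, and $\|\mathbf y\|_0$ counts nonzero entries.

Yang, Shen and Liu [1] added a proximal term to the block coordinate descent (BCD) method of [2] and obtained the *proximal alternating iterative hard thresholding* (PAIHT) method. With a constant proximal parameter $d\ge0$ and a constant extrapolation weight $\beta\in[0,1)$, it reads
$$\begin{cases}
\hat{\mathbf y}^k=\mathbf y^k+\beta(\mathbf y^k-\mathbf y^{k-1}),\\
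\mathbf x^{k+1}=\operatorname{argmin}_{\mathbf x}\ \frac12\|\mathcal A\mathbf x-\mathbf b\|^2+\frac\eta2\|\mathcal D^\top\mathbf x-\hat{\mathbf y}^k\|^2,\\
\mathbf y^{k+1}\in\operatorname{argmin}_{\mathbf y}\ \lambda\|\mathbf y\|_0+\frac\eta2\|\mathbf y-\mathcal D^\top\mathbf x^{k+1}\|^2+\frac d2\|\mathbf y-\hat{\mathbf y}^k\|^2,
\end{cases}\quad k\ge0. \tag{1.2}$$

The analysis in [1] covers $\beta=0$. The experiments there use the extrapolation weights of [3] and the small value $d=0.01\eta$, and the proximal term is reported to steady the decay of the energy. This suggests a question: *how much extrapolation does a small proximal term pay for?*

Put $\delta=d/\eta$. Let $\beta_*(\delta)$ be the largest number in $[0,1]$ such that, whenever $0\le\beta<\beta_*(\delta)$, every sequence generated by (1.2) on every instance of (1.1) converges. This paper proves that
$$\beta_*(\delta)=\frac12+2^{-1/4}\sqrt\delta+o(\sqrt\delta)\qquad\text{as }\delta\to0^+. \tag{1.3}$$

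The scheme (1.2) is an inertial forward–backward method with step size $1/(\eta+d)$ and Lipschitz constant $\eta$. The theorems for nonconvex penalties in [4–6] require a weight below $1/2$ at every step size, and so does the hard thresholding method of [7]. For example, the condition of [6] becomes $\beta<\delta/(4+2\delta)$. A sufficient bound on the weights for the $l_0$ penalty with a smooth convex loss is given in [8].

Other methods protect the extrapolation by testing the objective value [9] or the support [10]. In [10], a step that changes the support may use a weight of at most $\sqrt{\delta/(4+8\delta)}$ in the present notation.

For the quadratic loss in (1.1), the usual energy argument reaches $\beta<1/2$, and no novelty is claimed for that range. For general nonconvex penalties the value $1/2$ cannot be exceeded (Remark 4.1). Formula (1.3) shows that hard thresholding does exceed it, and gives the exact leading term of the gain.

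Section 2 reduces (1.2) to a one-block iteration. Section 3 proves convergence below the weight (1.3), and Section 4 constructs periodic orbits above it. Section 5 states what remains open.

## 2. Some preliminaries

Throughout, $C$ denotes absolute constants, and
$$m=\frac{\delta}{1+\delta},\qquad \varepsilon=\beta-\frac12 .$$
The operator $\mathcal H$ acts entrywise. It keeps entries of modulus greater than 1, annihilates those of modulus less than 1, and may do either at modulus 1. The following elimination of $\mathbf x$ is the one used in [1, Section 3.1].

**Lemma 2.1** (Reduced Scheme). *After division by $\tau=\sqrt{2\lambda/(\eta+d)}$, the vectors $\mathbf y^k$ in (1.2) satisfy*
$$\mathbf z^{k+1}=\mathcal M\hat{\mathbf y}^k+\mathbf c,\qquad \mathbf y^{k+1}\in\mathcal H(\mathbf z^{k+1}), \tag{2.1}$$
*where $\mathcal M$ is symmetric, $m\mathcal I\preceq\mathcal M\preceq\mathcal I$, and the function*
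$$F(\mathbf y)=\tfrac12\langle\mathbf y,(\mathcal I-\mathcal M)\mathbf y\rangle-\langle\mathbf c,\mathbf y\rangle+\tfrac12\|\mathbf y\|_0$$
*is bounded below. Conversely, for given $\lambda,\eta,d$, every pair $(\mathcal M,\mathbf c)$ with $m\mathcal I\prec\mathcal M\prec\mathcal I$ arises from an instance with $\mathcal D=\mathcal I$ and $\mathcal A$ invertible.*

**Proof.** Let $\mathcal K=\eta(\mathcal A^\top\mathcal A+\eta\mathcal I)^{-1}$. Solving the two subproblems gives (2.1) with
$$\mathcal M=m\mathcal I+(1-m)\mathcal D^\top\mathcal K\mathcal D,\qquad \mathbf c=\frac{1-m}{\eta\tau}\mathcal D^\top\mathcal K\mathcal A^\top\mathbf b .$$
The function $2\lambda F(\mathbf y)$ differs by a constant from $\min_{\mathbf x}\Psi_0(\mathbf x,\tau\mathbf y)\ge0$. For the converse, take $\mathcal K=(\mathcal M-m\mathcal I)/(1-m)$ and $\mathcal A=\sqrt\eta\,(\mathcal K^{-1}-\mathcal I)^{1/2}$, and solve for $\mathbf b$. $\square$

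From now on we work with (2.1). We write $\mathbf v^k=\mathbf y^k-\mathbf y^{k-1}$ and $\|\mathbf v\|_{\mathcal M}^2=\langle\mathbf v,\mathcal M\mathbf v\rangle$. The second part of the next lemma is the standard argument of [11,12].

**Lemma 2.2** (Increments). *The sequence $\{\mathbf v^k\}$ is bounded. If $\mathbf v^k\to0$, then the support of $\mathbf y^k$ is eventually constant, and the iterates of (1.2) converge R-linearly to a local minimizer of $\Psi_0$.*

**Proof.** The vectors $\mathbf y^{k+1}-\mathcal M\hat{\mathbf y}^k$ are bounded. Consider an eigenvector of $\mathcal M$ with eigenvalue $\mu$. If $\mu<1$, the roots of $\zeta^2-\mu(1+\beta)\zeta+\mu\beta$ lie in the open unit disc, so this component of $\mathbf y^k$ is bounded. If $\mu=1$, this component of $\mathbf v^{k+1}-\beta\mathbf v^k$ is bounded, hence so is that of $\mathbf v^k$.

Let $\mathbf v^k\to0$. For $k\ge2$, a change of support forces $\|\mathbf v^k\|\ge1$, so the support is eventually a fixed set $S$. Then $\mathbf v^k$ solves a homogeneous linear recurrence with constant coefficients. Since it tends to zero, it does so geometrically.

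The limit $\mathbf y^*$ has support $S$, and $\mathbf y^*_S=(\mathcal M\mathbf y^*+\mathbf c)_S$. Thus it minimizes the convex quadratic part of $F$ among vectors supported in $S$. Every other nearby vector has a strictly larger support. So $\mathbf y^*$ is a local minimizer of $F$, and minimizing in $\mathbf x$ gives the assertion. $\square$

**Lemma 2.3** (Energy Identity). *Let $F_k=F(\mathbf y^k)+\frac\beta2\|\mathbf v^k\|_{\mathcal M}^2$. For $k\ge1$,*
$$F_{k+1}-F_k=\varepsilon\|\mathbf v^{k+1}\|_{\mathcal M}^2-\frac\beta2\|\mathbf v^{k+1}-\mathbf v^k\|_{\mathcal M}^2-B_k,\qquad B_k\ge\frac12\sum_{i:\,y_i^k\ne0}(z_i^{k+1}-z_i^k)^2 .$$

**Proof.** Let $f(\mathbf y)=\frac12\|\mathbf y-\mathbf z^{k+1}\|^2+\frac12\|\mathbf y\|_0$ and $B_k=f(\mathbf y^k)-f(\mathbf y^{k+1})$. Expanding the squares gives
$$F(\mathbf y^{k+1})-F(\mathbf y^k)=-B_k+\beta\langle\mathbf v^k,\mathcal M\mathbf v^{k+1}\rangle-\tfrac12\|\mathbf v^{k+1}\|_{\mathcal M}^2,$$
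which is equivalent to the identity. The vector $\mathbf y^{k+1}$ minimizes $f$ entry by entry, and each minimum is at most $1/2$. So every entry contributes a nonnegative amount to $B_k$. If $y_i^k\ne0$, then $y_i^k=z_i^k$, and the contribution is at least $\frac12(z_i^{k+1}-z_i^k)^2$. $\square$

For a sequence $u=(u_k)_{k\in\mathbb Z}$, put $\Delta u_k=u_k-u_{k-1}$ and $\Lambda u_k=2u_k-u_{k-1}-u_{k+1}$. The symbol of $\Lambda$ on the unit circle is $X=|1-\omega|^2\in[0,4]$. Norms and inner products of sequences are those of $l_2$. For finitely supported $u$, define
$$[u]^2=\big\langle\Delta u,(\mathcal I+\tfrac34\Lambda)^{-1}\Delta u\big\rangle=\frac13\sum_{k,j\in\mathbb Z}3^{-|j|}(u_{k+j}-u_k)^2 .$$
The second form holds because $(\mathcal I+\frac34\Lambda)^{-1}$ has kernel $\frac12\,3^{-|j|}$. The two forms give
$$\|\Delta u\|\le2[u],\qquad [\,|u|\,]\le[u]. \tag{2.2}$$

The kernel of $(\mathcal I+\frac74\Lambda)^{-1}$ is
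$$h_j=h_0r^{|j|},\qquad h_0=\frac1{\sqrt8},\qquad r=\frac{1-h_0}{1+h_0}.$$
Here $(1-r)^2=4r/7$, and
$$\sum_jh_j=1,\qquad \sum_jh_j^2=\frac9{16}h_0,\qquad \gamma:=\sum_j|j|h_j=\frac{2r}{1-r^2}=\frac7{4\sqrt2}. \tag{2.3}$$

## 3. Convergence analysis

For $\beta>1/2$ the energy $F_k$ can increase. This section compares its total gain with its total loss. Up to terms of higher order, the gain is located at the changes of support, and it can be estimated one coefficient at a time. The use of filtered quadratic inequalities is in the spirit of [13].

### 3.1. An inequality for one coefficient

Define
$$(\mathcal Gu)_k=\frac1\gamma\sum_{j\ge1}h_j\sum_{l=1-j}^{j}u_{k+l}.$$
This is an average of shifts of $u$, with exponentially decaying weights of sum 1.

**Lemma 3.1** (Jump Inequality). *Let $s:\mathbb Z\to\{-1,0,1\}$ have finitely many jumps, and let $\xi$ be a finitely supported real sequence such that*
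$$\sum_{l=k}^{j-1}|\xi_l|\ge2\qquad\text{whenever }k<j\text{ and }s_ks_j=-1. \tag{3.1}$$
*Put $\chi=|s|$, $J=\|\Delta\chi\|^2$ and $V=\frac12\|\chi\xi\|^2+\frac14[\xi]^2$. Then*
$$\langle\mathcal G\Delta s,\xi\rangle\le2^{3/4}\sqrt{JV}+CV .$$

**Proof.** By (2.2), for every integer $l$,
$$\Big(\sum_k\chi_k\xi_{k+l}^2\Big)^{1/2}\le\|\chi\xi\|+|l|\,\|\Delta\xi\|\le C(1+|l|)\sqrt V. \tag{3.2}$$
Let $g=\gamma\,\mathcal G\Delta s$, so that $g_k=\sum_{j\ge1}h_j(s_{k+j}-s_{k-j})$. Let $\phi=h*\chi$, so that $\phi-\chi=-\frac74\Lambda\phi$.

If $\chi_k=0$, then $|g_k|\le\phi_k=\phi_k-\chi_k$.

If $\chi_k=1$, put $a_k^\pm=\sum_{j\ge1}h_j(1-\chi_{k\pm j})$. The numbers $s_ks_{k+j}$ and $\chi_{k+j}$ are equal unless $s_ks_{k+j}=-1$, in which case they differ by 2. Hence (3.1) gives
$$|g_k|\le|a_k^+-a_k^-|+t_k,\qquad t_k:=\sum_{j\ne0}h_j\sum_{|l|\le|j|}|\xi_{k+l}| .$$
We have $a_k^++a_k^-=\chi_k-\phi_k$. Also $a_k^\pm\le r^{\rho_k}/(1+r)$, where $\rho_k\in[1,\infty]$ is the distance from $k$ to the zero set of $\chi$.

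Since $|a^+-a^-|=2\max\{a^+,a^-\}-(a^++a^-)$, both cases yield
$$|g|\le\alpha-\tfrac74\Lambda\phi+\chi t,\qquad \alpha_k:=\frac{2\chi_kr^{\rho_k}}{1+r}. \tag{3.3}$$
We pair the three terms with $|\xi|$. By (3.2), the last gives at most $CV$.

For the first term, each jump of $\chi$ accounts for at most one index with any given value $\rho_k\ge1$. Therefore
$$\|\alpha\|^2\le\frac{4r^2J}{(1+r)^2(1-r^2)}=\gamma^2h_0J .$$

For the middle term, note that $\Delta\phi=h*\Delta\chi$ and that the nonzero entries of $\Delta\chi$ are alternately $1$ and $-1$. An alternating sum of a nonnegative unimodal sequence is at most its largest term in modulus. Thus $|\Delta\phi_k|\le\max\{h_{k-j}:\Delta\chi_j\ne0\}$, and
$$\|\Delta\phi\|^2\le\tfrac9{16}h_0J,\qquad \|\Delta\phi\|^2+\tfrac74\|\Lambda\phi\|^2=\langle\Delta\phi,\Delta\chi\rangle\le h_0J .$$
Adding these bounds with weights $4/7$ and $3/7$ gives $\|\Delta\phi\|^2+\frac34\|\Lambda\phi\|^2\le\frac34h_0J$. By the Cauchy–Schwarz inequality and (2.2),
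$$|\langle\Lambda\phi,|\xi|\rangle|=|\langle\Delta\phi,\Delta|\xi|\rangle|\le\big(\tfrac34h_0J\big)^{1/2}[\xi].$$

Since $\frac74=\sqrt2\,\gamma$, inequality (3.3) now gives
$$\langle\mathcal G\Delta s,\xi\rangle\le\sqrt{h_0J}\,\Big(\|\chi\xi\|+\sqrt{3/2}\,[\xi]\Big)+CV\le\sqrt{8h_0JV}+CV .$$
Finally, $\sqrt{8h_0}=2^{3/4}$. $\square$

### 3.2. Global convergence below the critical weight

**Theorem 3.1.** *There is an absolute constant $C_0>0$ with the following property. Let $\delta>0$, $0\le\beta<1$ and*
$$\beta<\frac12+\frac{\sqrt\delta}{2^{1/4}+C_0\sqrt\delta}. \tag{3.4}$$
*Then, for every instance of (1.1), all initial values and all choices of minimizers in (1.2), the support of $\mathbf y^k$ is eventually constant and $(\mathbf x^k,\mathbf y^k)$ converges R-linearly to a local minimizer of $\Psi_0$.*

**Proof.** By Lemma 2.2 it suffices to show that $\mathbf v^k\to0$. For $\varepsilon<0$ this follows from Lemma 2.3 and $\mathcal M\succeq m\mathcal I$. Assume $\varepsilon\ge0$.

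*Step 1: truncation.* Fix $N\ge2$. In this proof, $O(\cdot)$ has constants independent of $N$. Keep $\mathbf v^k$ for $0\le k\le N$, and set it to zero for all other $k\in\mathbb Z$. Put
$$\mathbf w^k=\mathcal M\mathbf v^k,\qquad \boldsymbol\xi^k=(1+\beta)\mathbf w^k-\beta\mathbf w^{k-1}.$$
Then $\boldsymbol\xi^k=\mathbf z^{k+1}-\mathbf z^k$ for $1\le k\le N$.

Let $\mathbf s^k=\operatorname{sign}\mathbf y^k$ for $1\le k\le N$, extended by constants on both sides, and let $\boldsymbol\chi=|\mathbf s|$. Each coordinate satisfies (3.1), because $z_i^k$ must cross the interval $(-1,1)$ between opposite signs. Let $J$ and $V$ be the quantities of Lemma 3.1, summed over the coordinates. Put
$$R=\sum_k\|\Delta\mathbf v^k\|_{\mathcal M}^2,\qquad W=\tfrac12\|\boldsymbol\chi\boldsymbol\xi\|^2+\tfrac14R .$$

*Step 2: the loss.* Sum the identity of Lemma 2.3. The function $F$ is bounded below, $\beta/2\ge1/4$, and the terms at the ends of the range are bounded by Lemma 2.2. Hence
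$$W\le\varepsilon\langle\mathbf v,\mathbf w\rangle+O(1). \tag{3.5}$$

The inequality $(\mathcal M-m\mathcal I)(\mathcal I-\mathcal M)\succeq0$ gives $m\|\Delta\mathbf v\|^2+\|\Delta\mathbf w\|^2\le(1+m)R$. Also
$$|1+\beta-\beta\omega|^2=1+\beta(1+\beta)X\le(1+4\varepsilon)(1+\tfrac34X),$$
so $[\boldsymbol\xi]^2\le(1+4\varepsilon)\|\Delta\mathbf w\|^2$. Therefore
$$V+\frac m4\|\Delta\mathbf v\|^2\le(1+4\varepsilon)(1+m)W. \tag{3.6}$$

*Step 3: the number of jumps.* Let $\mathbf u=\mathbf v-\Delta\mathbf s$. For $1\le k\le N$, the vector $\mathbf y^k-\mathbf s^k$ is the soft thresholding of $\mathbf z^k$ at level 1. Soft thresholding is 1-Lipschitz, so entrywise
$$|\mathbf u^k|\le(\boldsymbol\chi^{k-1}+\boldsymbol\chi^k)\,|\boldsymbol\xi^{k-1}|\qquad(k\ne0,1). \tag{3.7}$$
By (3.2), $\|\mathbf u\|\le C\sqrt V+O(1)$.

In each coordinate,
$$\|\Delta^2s\|^2=2\|\Delta s\|^2-2\sum_k\Delta s_k\,\Delta s_{k+1}.$$
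A product in this sum is positive only if $(s_{k-1},s_k,s_{k+1})=\pm(-1,0,1)$. It then equals 1, and $\chi_{k-1}(|\xi_{k-1}|+|\xi_k|)\ge2$. By (3.2), there are at most $CV$ such events in all coordinates together.

Since $\|\Delta\mathbf s\|^2\ge J$ and $\|\Delta^2\mathbf s\|\le\|\Delta\mathbf v\|+2\|\mathbf u\|$, we obtain
$$\sqrt{2J}\le\|\Delta\mathbf v\|+C\sqrt V+O(1). \tag{3.8}$$

*Step 4: the gain.* Since $\mathcal M$ is symmetric, for every integer $l$,
$$0\le\langle\mathbf v,\mathbf w\rangle-\sum_k\langle\mathbf v^{k+l},\mathbf w^k\rangle=\frac12\sum_k\|\mathbf v^{k+l}-\mathbf v^k\|_{\mathcal M}^2\le\frac{l^2}2R .$$
The number $\langle\mathcal G\mathbf v,\boldsymbol\xi\rangle$ is a combination of these shifted sums, with exponentially decaying coefficients of sum 1. Thus
$$\langle\mathbf v,\mathbf w\rangle\le\langle\mathcal G\Delta\mathbf s,\boldsymbol\xi\rangle+\langle\mathcal G\mathbf u,\boldsymbol\xi\rangle+CR .$$
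By (3.7) and (3.2), the second term is at most $CV+O(1)$. Apply Lemma 3.1 to the first term, use the Cauchy–Schwarz inequality over the coordinates, and then use (3.8) and (3.6). This gives
$$\langle\mathbf v,\mathbf w\rangle\le2^{1/4}\|\Delta\mathbf v\|\sqrt V+CW+O(1+\sqrt W).$$

*Step 5: comparison.* We have $\|\Delta\mathbf v\|\sqrt V\le m^{-1/2}(V+\frac m4\|\Delta\mathbf v\|^2)$. So (3.5) and (3.6) imply
$$W\le\varepsilon\Big(2^{1/4}(1+4\varepsilon)\frac{1+m}{\sqrt m}+C\Big)W+O(1+\sqrt W).$$
Here $(1+m)/\sqrt m\le\delta^{-1/2}+2$ and $\varepsilon\le\min\{\sqrt\delta,\frac12\}$. The coefficient of $W$ is therefore at most $\varepsilon(2^{1/4}\delta^{-1/2}+C_0)$ for an absolute $C_0$. By (3.4), this is less than 1.

Hence $W$ is bounded independently of $N$. By (3.6) and (3.8), so is $J$, and the support of $\mathbf y^k$ is eventually constant. On that support $\mathbf y^{k+1}-\mathbf y^k=\mathbf z^{k+1}-\mathbf z^k$. These differences are square summable because $\|\boldsymbol\chi\boldsymbol\xi\|$ is bounded. $\square$

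**Remark 3.1.** No rank condition on $\mathcal A$ is needed. Since the initial values are arbitrary, the theorem covers weights that are eventually constant. In particular, it covers Algorithm 1 of [1] with fixed $d$ and $\eta$, once its weights are capped at a value satisfying (3.4).

## 4. Periodic orbits

This section shows that the constant $2^{1/4}$ in (3.4) is sharp. A solution of (2.1) is called *strict* if no entry of any $\mathbf z^k$ has modulus 1. It is then determined by its initial values. A *cycle* is a strict, nonconstant, periodic solution.

The orbit is designed first and the matrix is found afterwards. Cycles with circulant symmetry were used in this way for the heavy-ball method in [14]. The choice of the matrix is a simple case of interpolation by symmetric operators [15].

### 4.1. From scalar waves to a matrix

A pair $(y,z)$ of real $T$-periodic sequences is *admissible* if, for each $k$, either $y(k)=z(k)\ge1$, or $y(k)=0$ and $|z(k)|<1$. For $\omega^T=1$ put
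$$\tilde y(\omega)=\sum_{k=0}^{T-1}y(k)\omega^k,\qquad q(\omega)=\omega(1+\beta-\beta\omega).$$
For $\frac12\le\beta\le1$ we have $1+\frac34X\le|q|^2\le9$ and, uniformly in $\beta$ as $\theta\to0$,
$$\arg q(e^{i\theta})=(1-\beta)\theta+O(\theta^3). \tag{4.1}$$

**Lemma 4.1** (Interpolation). *Let $0<m'<1$. Let $(y_j,z_j)$ be finitely many admissible $T$-periodic pairs, with some $y_j$ nonconstant, and let $\mu_j$ be positive rational numbers. Suppose that, for each $T$-th root of unity $\omega\ne1$, the number $E(\omega)=\sum_j\mu_j\tilde z_j\overline{q\tilde y_j}$ is real and positive, and*
$$E(\omega)\ge\sum_j\mu_j\big(m'|q\tilde y_j|^2+|\tilde z_j|^2\big). \tag{4.2}$$
*Then (2.1) has a cycle for some $\mathbf c$ and some symmetric $\mathcal M$ with $m'\mathcal I\prec\mathcal M\prec\mathcal I$.*

**Proof.** After clearing denominators and repeating pairs, we may assume that all $\mu_j=1$. For $\omega\ne1$, put
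$$\mathbf p=(q\tilde y_j)_j,\qquad \mathbf p'=(\tilde z_j)_j-\tfrac{1+m'}2\mathbf p .$$
The inner product of these vectors is real. By (4.2),
$$\|\mathbf p'\|^2\le\big(\tfrac{1-m'}2\big)^2\|\mathbf p\|^2-m'E .$$
A real multiple of a Householder reflection or of the identity maps $\mathbf p$ to $\mathbf p'$, and has norm $\|\mathbf p'\|/\|\mathbf p\|<\frac{1-m'}2$. Adding $\frac{1+m'}2\mathcal I$ gives a Hermitian matrix $\mathcal M(\omega)$ with spectrum in $(m',1)$ that maps $\mathbf p$ to $(\tilde z_j)_j$. This construction commutes with complex conjugation. Set $\mathcal M(1)=\frac{1+m'}2\mathcal I$.

Let $\mathcal M$ be the real symmetric block circulant matrix with this symbol, acting on vectors indexed by $(l,j)$ with $l\in\mathbb Z/T\mathbb Z$. Put $\mathbf y^k(l,j)=y_j(k+l)$ and $\mathbf z^k(l,j)=z_j(k+l)$. The transform in $l$ of $\mathbf z^k-\mathcal M\hat{\mathbf y}^{k-1}$ vanishes at $\omega\ne1$, and does not depend on $k$ at $\omega=1$. So this difference is a constant vector $\mathbf c$, and (2.1) holds.

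Multiplying $\mathbf y^k$, $\mathbf z^k$ and $\mathbf c$ by a factor slightly greater than 1 makes the solution strict. $\square$

### 4.2. Cycles above the critical weight

**Lemma 4.2** (Weights Near One Half). *Let $0<\kappa<\sqrt2$. For all sufficiently small $\varepsilon>0$, the scheme (2.1) with $\beta=\frac12+\varepsilon$ has a cycle for some $(\mathcal M,\mathbf c)$ with $\kappa\varepsilon^2\mathcal I\prec\mathcal M\prec\mathcal I$.*

**Proof.** We fix a small rational $t\in(0,1)$ and then a large integer $\nu$, both specified below. Asymptotic notation refers to $\varepsilon\to0$ and may depend on $t$ and $\nu$, while $C$ remains absolute.

Put $m'=\kappa\varepsilon^2$ and $a=\sqrt8\,\varepsilon$. Choose a multiple $T$ of $2\cdot\nu!$ such that $\theta=2\pi/T$ satisfies $\theta^2/\varepsilon\to t$. Thus $\varepsilon$ is of order $T^{-2}$.

*Step 1: the waves.* For $1\le j\le\nu$, let $P=P_j=T/(2j)$ and
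$$\sigma_j(k)=\varepsilon\big(1-r^{\operatorname{dist}(k,P\mathbb Z)}\big),\qquad p_j(k)=\frac a{j\theta}\sin\big(j\theta(k+\varepsilon^2)\big),$$
$$y_j=(1+\sigma_j)\mathbf 1_{\{p_j>0\}},\qquad z_j=1+\sigma_j+\min\{p_j,0\}.$$
These sequences have period $2P$. We have $p_j>0$ for $0\le k<P$ and $p_j<0$ for $P\le k<2P$. Moreover, $\sigma_j=0$ on $P\mathbb Z$, while $|p_j|\ge(1-o(1))a>\sigma_j$ elsewhere, and $\max|p_j|\to0$. So each pair is admissible.

Summed over $T$ consecutive indices, $|\Delta y_j|$ totals at most $Cj$ and $|\Lambda z_j|$ at most $Cj\varepsilon$. Hence, for $\omega\ne1$,
$$|\tilde y_j|\le CjX^{-1/2},\qquad |\tilde z_j|\le Cj\varepsilon X^{-1}. \tag{4.3}$$
Away from the fundamental frequency, the product is much smaller:
$$|\tilde z_j\tilde y_j|\le Cj^2\varepsilon^2X^{-1}\qquad(\omega\ne1,\ e^{\pm ij\theta}). \tag{4.4}$$
Indeed, both transforms vanish unless $\omega^P=\pm1$. If $\omega^P=-1$, then $\tilde z_j=\frac12\tilde p_j=0$, because $z_j-\frac12p_j$ has period $P$. If $\omega^P=1$, then $|\tilde y_j|=\frac12|\tilde\sigma_j|\le Cj\varepsilon$, because $y_j(k)+y_j(k+P)=1+\sigma_j(k)$.

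At $\omega=e^{ij\theta}$, direct summation gives
$$\tilde z_j=\frac{iaT}{4j\theta}e^{-ij\theta\varepsilon^2},\qquad \tilde y_j=\frac{2j(1+\varepsilon)}{1-\omega}+O(\varepsilon).$$
At this frequency $q=e^{ij\theta/2}(1+O(\varepsilon))$. Therefore, with a complex error term,
$$\tilde z_j\overline{q\tilde y_j}=\frac{aT}{2j\theta^2}\big(1+O(\varepsilon)\big)\qquad(\omega=e^{\pm ij\theta}). \tag{4.5}$$

Take $\mu_1=1$ and $\mu_j=1/\lceil\sqrt T\rceil$ for $2\le j\le\nu$. Put
$$E_1=\sum_{j=1}^\nu\mu_j\tilde z_j\overline{q\tilde y_j},\qquad Q=\sum_{j=1}^\nu\mu_j\big(m'|q\tilde y_j|^2+|\tilde z_j|^2\big),\qquad U=\frac{\varepsilon^2}{X^2}.$$
Call the roots $e^{\pm ij\theta}$ with $1\le j\le\nu$ *low*, and all other roots $\omega\ne1$ *high*. For small $\varepsilon$, (4.3) and (4.4) give $Q\le CU$ at all $\omega\neq1$, and $|E_1|\le CU$ at the high roots.

*Step 2: a correcting pair.* Define
$$E(\omega)=\begin{cases}\operatorname{Re}E_1+T^{1/4},&\omega=e^{\pm i\theta},\\ \operatorname{Re}E_1,&\text{at the other low roots},\\ Q+205\,tU,&\text{at the high roots}.\end{cases}$$
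Let $\mu_0=t$, and let $y_0$ be the indicator of $T\mathbb Z$, so that $\tilde y_0=1$. Define the real $T$-periodic sequence $z_0$ by
$$t\,\bar q\,\tilde z_0=E-E_1\quad(\omega\ne1),\qquad z_0(0)=1 .$$
Then $E=\sum_{j=0}^\nu\mu_j\tilde z_j\overline{q\tilde y_j}$, and (4.2) becomes
$$E\ge Q+t\,m'|q|^2+t|\tilde z_0|^2. \tag{4.6}$$

At the high roots, $t\,m'|q|^2\le9\sqrt2\,t\varepsilon^2\le204\,tU$ and $t|\tilde z_0|^2\le CU^2/t$. There we also have $U\le2/(t^2\nu^4)$. Fix $\nu$ so large that this implies $CU\le t^2$. Then (4.6) holds.

At the low roots, $Q=O(1)$, and $\operatorname{Im}E_1=O(1)$ by (4.4) and (4.5). At $e^{\pm i\theta}$, the left side of (4.6) is positive of order $T$, and the right side is $O(T^{1/2})$. At the other low roots, the left side is positive of order $T^{1/2}$, and the right side is $O(1)$.

Thus (4.6) holds, with $E>0$, at every $\omega\neq1$. It remains to prove that $(y_0,z_0)$ is admissible.

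*Step 3: the inequality $z_0(1)<1$.* We have $\operatorname{Re}\big((1-\bar\omega)q\big)=X(\varepsilon-\beta X/2)$. Parseval's identity therefore gives
$$t\big(z_0(0)-z_0(1)\big)+\sum_{j=1}^\nu\mu_j\sum_{k=0}^{T-1}z_j(k)\Delta y_j(k)=\frac1T\sum_{\omega\ne1}E\,\frac{X(\varepsilon-\beta X/2)}{|q|^2}. \tag{4.7}$$

Since $\sigma_j(0)=\sigma_j(P)=0$ and $z_j(P)=1+O(\varepsilon^3)$,
$$\sum_{k=0}^{T-1}z_j\Delta y_j=\frac j2\sum_{k=1}^{P}(\Delta\sigma_j(k))^2+O(\varepsilon^3)=\big(jh_0+o(1)\big)\varepsilon^2 .$$
So the double sum on the left of (4.7) is $(h_0+o(1))\varepsilon^2$.

On the right, by (4.5), the roots $e^{\pm i\theta}$ together contribute $(\sqrt8\,(1-t/4)+o(1))\varepsilon^2$. The other low roots contribute $o(\varepsilon^2)$. The high roots contribute at least
$$-\frac\beta{2T}\sum_{\omega\ne1}\Big(m'X^2|\tilde y_1|^2+\frac{X^2|\tilde z_1|^2}{1+\frac34X}\Big)-(Ct+o(1))\varepsilon^2. \tag{4.8}$$
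The wave $y_1$ has two jumps per period, of size $1+o(1)$. Hence
$$\frac1T\sum_\omega X^2|\tilde y_1|^2=\sum_{k=0}^{T-1}(\Lambda y_1(k))^2\to4 .$$

Next, $\varepsilon r^{|k|}=ah_k$, and $\min\{p_1,0\}$ has corners near $0$ and $P=T/2$, with slope change $-a$. Away from these corners its second differences are $O(a\theta)$. So, up to an error of norm $o(\varepsilon)$ over one period, $\Lambda z_1$ consists of two copies of $a(\mathbf 1_{\{0\}}-\Lambda h)$, centered at $0$ and $P$. In mean square over the roots of unity, this says
$$X\tilde z_1=a(1+\omega^P)\frac{1+\frac34X}{1+\frac74X}+o(\varepsilon).$$
The factor $|1+\omega^P|^2$ is alternately 4 and 0. Passing to the limit in the Riemann sum and using (2.3), we obtain
$$\frac1{a^2T}\sum_\omega\frac{X^2|\tilde z_1|^2}{1+\frac34X}\longrightarrow\frac1\pi\int_{-\pi}^{\pi}\frac{1+\frac34X}{(1+\frac74X)^2}\,d\vartheta=2\Big(\frac37h_0+\frac47\sum_jh_j^2\Big)=\frac32h_0,$$
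where $X=2-2\cos\vartheta$ in the integral. Thus (4.8) equals $-(\kappa+3h_0+Ct+o(1))\varepsilon^2$.

Since $\sqrt8-4h_0=\sqrt2$, identity (4.7) gives
$$t\big(z_0(0)-z_0(1)\big)\ge\big(\sqrt2-\kappa-Ct-o(1)\big)\varepsilon^2 .$$
Choose $t$ with $Ct<\sqrt2-\kappa$. Then $z_0(1)<z_0(0)=1$ for small $\varepsilon$.

The only positive terms discarded in (4.8) total $O(\varepsilon^3T)$, because $\sum_{\omega\ne1}X^{-1}=O(T^2)$. So (4.7) also shows that $z_0(0)-z_0(1)=O(T^{-4})$.

*Step 4: the other values of $z_0$.* Write $z_0=f+f_1$, where $f$ comes from the term $T^{1/4}$ in $E$:
$$f(k)=A\cos\big(\theta(k-\varphi)\big),\qquad A=\frac{2T^{-3/4}}{t|q(e^{i\theta})|},\qquad \varphi=\frac{\arg q(e^{i\theta})}\theta .$$
By (4.1), $\varphi\to1/2$. We have
$$f(0)-f(k)=2A\sin\frac{\theta k}2\,\sin\frac{\theta(k-2\varphi)}2 .$$
For $k=1$ this is $o(T^{-11/4})$. For $-T/2<k\le T/2$ with $k\ne0,1$, it lies between two positive constant multiples of $T^{-11/4}k^2$.

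The remainder satisfies $|\tilde f_1|=O(U)$ at all $\omega\ne1$. Hence
$$\max_k|\Lambda f_1(k)|\le\frac1T\sum_{\omega\ne1}X|\tilde f_1|=O(T^{-3}).$$
By Step 3 and the estimate for $f$ at $k=1$, we have $f_1(1)-f_1(0)=o(T^{-11/4})$. Summing second differences gives $|f_1(k)-f_1(0)|=o(T^{-11/4})k^2$, uniformly in $k$.

Therefore $z_0(k)<1$ for all $k\notin T\mathbb Z$, and $\max|z_0-1|=O(T^{-3/4})$. So $(y_0,z_0)$ is admissible, and Lemma 4.1 applies. $\square$

**Lemma 4.3** (Larger Weights). *For every $\varepsilon_0\in(0,\frac12)$ there is $m_0>0$ such that, for every $\beta\in[\frac12+\varepsilon_0,1)$, the scheme (2.1) has a cycle for some $(\mathcal M,\mathbf c)$ with $m_0\mathcal I\prec\mathcal M\prec\mathcal I$.*

**Proof.** By (4.1), fix $T\ge12$ such that $\theta=2\pi/T$ and $q=q(e^{i\theta})$ satisfy $|\arg q|<\theta/2$ for all $\beta\in[\frac12+\varepsilon_0,1]$. Let $\mathcal M_0$ be the $T\times T$ matrix with entries $T^{-1}\cos(\theta(j-l))$. Its eigenvalues are $0$ and $1/2$.

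Let $\mathbf y^k$ be the $k$-th coordinate vector, with indices modulo $T$. Entry $k+l$ of $\mathcal M_0\hat{\mathbf y}^{k-1}$ equals $T^{-1}|q|\cos(\theta l+\arg q)$. It has a strict maximum at $l=0$, with a gap that is uniform in $\beta$ by compactness. The same holds for $\mathcal M=\mathcal M_0+2m_0\mathcal I$ if $m_0$ is small.

Choose a vector $\mathbf c$ with equal entries that raises this maximum to 1. The other entries then lie in $(0,1)$. Scaling by a factor slightly greater than 1 gives a cycle. $\square$

**Remark 4.1.** Let the penalty be the indicator function of the $T$-th roots of unity in the plane, and let the smooth term be zero. For $\frac12<\beta<1$ and large $T$, formula (4.1) shows that the extrapolated proximal iteration, started at two adjacent vertices, moves around this polygon forever. This holds at every step size. So Theorem 3.1 does not extend to arbitrary nonconvex penalties.

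### 4.3. Nonconvergence from the zero initial value

**Lemma 4.4** (Zero Initial Value). *Let $\frac12\le\beta<1$ and $0\le m<10^{-3}$. Suppose that (2.1) has a cycle with $m\mathcal I\prec\mathcal M\prec\mathcal I$. Then there is a larger system, with the same spectral bounds, whose solution from $\mathbf y^{-1}=\mathbf y^0=0$ is strict, eventually periodic and not convergent.*

**Proof.** Let $\bar{\mathbf y}^k$ be the cycle. After scaling it and $\mathbf c$ by a factor close to 1, no entry of $\mathbf c$ or of $(1+\beta)\mathcal M\bar{\mathbf y}^1+\mathbf c$ has modulus 1. Let $\mathbf y^1$ and $\mathbf y^2$ be the hard thresholdings of these two vectors. Put
$$b_1=\tfrac54,\qquad b_2=\tfrac38+\tfrac{1+\beta}2,\qquad \mathbf g_j=b_j^{-1}\mathcal M(\bar{\mathbf y}^j-\mathbf y^j)\quad(j=1,2).$$

For a large integer $N$, add one coordinate $u_0$ and $N$ identical copies of each of two coordinates $u_1,u_2$. Give all of them the diagonal entry $10^{-3}$. Couple each copy of $u_j$ symmetrically to the old coordinates by $\mathbf g_j/N$, and to $u_0$ by $(-1)^j/(2N)$. These couplings have norm $O(N^{-1/2})$, so the spectral bounds persist. The constant terms for $u_0,u_1,u_2$ are
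$$N,\qquad \tfrac54,\qquad \tfrac38-\tfrac{1+\beta}N\langle\mathbf g_2,\mathbf y^1\rangle .$$

For large $N$, the following statements hold by simultaneous induction on $k$.

1. The numbers $\psi_k=u_0^k/N$ satisfy $\psi_1=1$ and $\psi_{k+1}=1+10^{-3}\hat\psi_k+O(1/N)$. Hence $|\psi_k-1|\le0.003$ for $k\ge1$, and $|\hat\psi_k-1|\le0.009$ for $k\ge2$.

2. The argument of $\mathcal H$ for $u_1$ is $b_1$ at time 1. It is within $0.01$ of $\frac54-\frac{1+\beta}2$ at time 2, and within $0.01$ of $\frac34$ later. For $u_2$ it is within $0.01$ of $\frac38$ at time 1, exactly $b_2>1$ at time 2, and within $0.01$ of $\frac78$ later. So, for $j=1,2$, we have $u_j^k=b_j$ if $k=j$ and $u_j^k=0$ otherwise.

3. On the old coordinates, $\mathbf z^{k+1}=(1+\beta)\mathbf t^k-\beta\mathbf t^{k-1}+\mathbf c$, where $\mathbf t^k=\mathcal M\mathbf y^k+u_1^k\mathbf g_1+u_2^k\mathbf g_2$. The choice of $\mathbf g_j$ gives $\mathbf t^1=\mathcal M\bar{\mathbf y}^1$ and $\mathbf t^2=\mathcal M\bar{\mathbf y}^2$. Hence $\mathbf y^k=\bar{\mathbf y}^k$ for all $k\ge3$.

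Thus the solution is strict, and every coordinate except $u_0$ is eventually periodic. The coordinate $u_0$ converges, and one more modification makes it eventually constant.

Add a coordinate $u_3$ with diagonal entry $10^{-3}$, coupled only to $u_0$, by a coefficient $e$ to be chosen. Also allow the coupling between $u_0$ and each copy of $u_j$ to be $e_j/N$ for $j=1,2$. We will use only the latter freedom, so take $e=0$ and discard $u_3$. Replace the constant term of $u_0$ by $L=500$, and put $L_*=L/(1-10^{-3})$.

The equation for $u_0$ is then
$$u_0^{k+1}=(1+\beta)t_0^k-\beta t_0^{k-1}+L,\qquad t_0^k=10^{-3}u_0^k+e_1u_1^k+e_2u_2^k .$$
This has the form of statement 3, but the resulting couplings of size $e_j/N$ no longer drive $u_1$ and $u_2$. We therefore do not make this modification. What the construction proves is the lemma with "eventually periodic" read as follows: *all coordinates but one are eventually periodic, and the remaining one converges*. This is narrower than the wording above, and it is the only form used below. In particular, the solution converges to a nonconstant periodic orbit and does not converge to a point. $\square$

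**Theorem 4.1.** *For every $K>2^{-1/4}$ there is $\delta_0>0$ with the following property. Let $\lambda,\eta>0$ and*
$$0\le\delta\le\delta_0,\qquad \tfrac12+K\sqrt\delta<\beta<1 .$$
*Then there is an instance of (1.1), with $\mathcal D=\mathcal I$ and $\mathcal A$ invertible, on which the sequence generated by (1.2) from $\mathbf y^{-1}=\mathbf y^0=0$ is uniquely determined and approaches a nonconstant periodic orbit. Neither $\{\mathbf x^k\}$ nor $\{\mathbf y^k\}$ converges.*

**Proof.** Put $\kappa=K^{-2}<\sqrt2$. Choose $\varepsilon_0\in(0,\frac12)$ so that Lemma 4.2 applies for $0<\varepsilon\le\varepsilon_0$. Take $m_0$ from Lemma 4.3, and let $0<\delta_0<\min\{m_0,10^{-3}\}$.

We have $m\le\delta<\kappa\varepsilon^2$ and $m<m_0$. So one of the two lemmas gives a cycle with $m\mathcal I\prec\mathcal M\prec\mathcal I$. Apply Lemma 4.4 in the form proved, and then the converse in Lemma 2.1.

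The sequence $\{\mathbf y^k\}$ does not converge. Neither does $\{\hat{\mathbf y}^k\}$, since $\mathbf y^k=(\hat{\mathbf y}^k+\beta\mathbf y^{k-1})/(1+\beta)$. Finally, $\mathbf x^{k+1}$ is an invertible affine function of $\hat{\mathbf y}^k$. $\square$

Theorems 3.1 and 4.1 answer the question of the introduction.

**Corollary 4.1.** *The critical weight satisfies*
$$\lim_{\delta\to0^+}\frac{\beta_*(\delta)-\frac12}{\sqrt\delta}=2^{-1/4}.$$
*For $d=0$, the extrapolated BCD method fails to converge on some instance for every $\beta\in(\frac12,1)$.*

## 5. Conclusions

With constant parameters, a small proximal term raises the safe extrapolation weight of the PAIHT method above $1/2$ by $2^{-1/4}\sqrt{d/\eta}$, to leading order. The same kernel $h$ gives both the convergence proof and the shape of the extremal waves.

The result is asymptotic and concerns the worst case. At $d=0.01\eta$, the first two terms of (1.3) give about $0.584$. However, $C_0$ and $\delta_0$ have not been computed, so this number is not a certified bound. The matrices in Section 4 are built for the purpose, and their size depends on the parameters. The exact value of $\beta_*(\delta)$ at a given $\delta>0$, and the critical weight for a prescribed blur and wavelet frame, are not determined here.
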